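\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\eps{\epsilon}
\def\pmin{\pi_{\min}}
\DeclareMathOperator{\tr}{tr}

\title{Balancing Merger for Partition Selection with High-dimensional Categorical Data and an Unknown Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partition selection is the task of finding which levels of each categorical predictor share a coefficient. Nowakowski, Pokarowski and Rejchel proved that merging close Group Lasso estimates is consistent under a cone invertibility condition. We observe that this condition never holds in logistic regression, and that in a linear model with $p>2n$ it loses a factor of the order of the number of levels. We propose a polynomial-time algorithm, BAMER, which merges reweighted level means instead. It does not need to know the smooth increasing link function, and the response needs only a bounded second moment. The predictors may have any joint law under which the levels of each active factor overlap. For a bounded signal, constant overlap and balanced factors with $m$ observations per level, BAMER recovers the true model when distinct coefficients differ by a constant times $\sqrt{\log(np)/m}$. This order is optimal for $p\geq n$. It is attained under a side condition that permits arbitrarily many levels. Without the side condition, the sample size grows by at most the logarithm of the number of levels.
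\end{abstract}

\section{Introduction}

A regression model with categorical predictors (factors) becomes interpretable when irrelevant factors are deleted and levels with equal effects are merged. This is known as partition selection. Its difficulty depends on the smallest nonzero difference $\Delta$ between coefficients of one factor, on the number $m$ of observations per level, and on the number $p$ of parameters, which may greatly exceed the sample size $n$.

\citet{NPR} introduced GLAMER, which sorts Group Lasso estimates and merges close neighbours. Their Proposition~2 gives selection consistency for a known link and subgaussian noise if
\begin{equation}\label{old}
\Delta^2/\sigma^2\gtrsim a^{-2}x_W^2\,\zeta_{a,W}^{-2}\log p ,
\end{equation}
where $\zeta_{a,W}$ is a cone invertibility factor, recalled in Section~\ref{suff}. For an orthogonal linear design this matches their necessary condition $\Delta^2/\sigma^2\gtrsim m^{-1}\log p$. Orthogonality, however, forces $p\leq n$.

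Other guarantees mostly concern the linear model. \citet{Stokell} show that the oracle estimator is a blockwise optimum of SCOPE, and \citet{PDMR} prove a screening property of PDMR. Exact recovery of clusters is proved by \citet{Wang} and, for several factors, by \citet{Behdin}. Both results concern global solutions of mixed integer programs. For logistic regression, \citet{Kaufmann} study estimation and factor selection with a fusion penalty. \citet{KM} and \citet{Wu} analyse logistic regression with categorical predictors, in the context of graphical models, without eigenvalue conditions. To reach accuracy $\Delta$ they use $\Delta^{-4}\log p$ observations times a polynomial in the number of levels. For an unknown link, \citet{Neykov} recover the support under a Gaussian design and \citet{Dai} bound the estimation error under more general designs. Neither paper merges levels.

Our contributions are the following.

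1. We propose BAMER (BAlancing MERger), a polynomial-time algorithm for partition selection which does not use the link function.

2. We prove its selection consistency (Theorem~\ref{main}). Subgaussianity is replaced by a second moment, and cone invertibility by an overlap condition on the active factors only. We know of no earlier result on exact partition selection at the separation $\sqrt{m^{-1}\log p}$ in a nonlinear model with $p>n$ and many levels, even for a known link.

3. We show that \eqref{old} cannot yield such a result (Proposition~\ref{cif}). Its right-hand side is infinite in every logistic model. In every linear model with $p>2n$ it exceeds the necessary condition by a factor of the order of the average number of levels.

4. We show that our separation is necessary for every balanced law of predictors, and that no eigenvalue condition can replace overlap when the link is unknown (Propositions~\ref{fano} and~\ref{ident}).

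Several of our tools are borrowed. Balancing weights that need only overlap are due to \citet{Athey}. Balancing after linearization at a pilot estimator appears in \citet{HW} and, for an unknown link, in \citet{Meza}. \citet{Zhu} fuse treatments after calibration weighting. Our pilot combines defensive forecasting \citep{Vovk}, multicalibration \citep{HJ}, matrix exponential weights \citep{Tsuda} and the monotonicity argument behind the Isotron \citep{KS}.

The new difficulty comes from the number of levels. A level may have far fewer observations than another factor has levels, and then it cannot be balanced against all functions of that factor. We balance it only against the current guess of the clusters, and control the rest in spectral norm. We prove that the errors of the guess then decrease geometrically, somewhat as in the decoding of expander codes.

Section~2 describes the models and the algorithm. Section~3 contains the results and their proofs.

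\section{Models and the algorithm}

We observe independent copies $(y_1,x_{1.}),\ldots,(y_n,x_{n.})$ of $(y,x)$, where $y\in\mathbb R$ and
$$x=(x_1,\ldots,x_r)\in\mathcal X=\prod_{k=1}^r\{0,1,\ldots,p_k\},\qquad p_k\geq1 .$$
The number of parameters is $p=1+\sum_kp_k$. We assume that
\begin{equation}\label{model}
\E(y|x)=\mu(x):=g(\eta(x)),\qquad \eta(x)=\beta_0+\sum_{k=1}^r\beta_k(x_k),\qquad \E(y^2|x)\leq V^2 .
\end{equation}
The function $g$ is unknown. Let $I$ be the smallest interval containing $\eta(\mathcal X)$. We assume that, for some $g_0>0$, $\kappa\geq1$ and all $t,t'\in I$,
\begin{equation}\label{link}
|g(t)|\leq V,\qquad g_0\leq g'(t)\leq\kappa g_0,\qquad |g'(t)-g'(t')|\leq\kappa g_0^2V^{-1}|t-t'| .
\end{equation}
The role of the noise level is played by $\sigma_*=V/g_0$.

\medskip\noindent{\bf Examples.} In the linear model with conditional error variances at most $\sigma^2$ we can take $g_0=\kappa=1$ and $\sigma_*^2=\sigma^2+\max_{t\in I}t^2$. In logistic, probit or Poisson regression with $I\subset[-A,A]$, the numbers $\kappa$ and $\sigma_*$ depend only on $A$.

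\subsection{Notations}

The model $M_\beta$ is the sequence of partitions in which levels $j,j'$ of the $k$-th factor are merged if and only if $\beta_k(j)=\beta_k(j')$. Let $S$ be the set of those $k$ for which $\beta_k$ is not constant, and suppose that $s=|S|\geq1$. Let $\Delta$ be the smallest nonzero value of $|\beta_k(j)-\beta_k(j')|$. By \eqref{link},
\begin{equation}\label{sdelta}
s\Delta\leq|I|\leq2\sigma_* .
\end{equation}
We put $\pi_{j,k}=P(x_k=j)$, $\pmin=\min_{j,k}\pi_{j,k}>0$ and $m=n\pmin$. When $k$ is fixed, $z$ and $z_i$ denote $x$ and $x_{i.}$ without the $k$-th coordinate, and we write $x=(x_k,z)$. The Euclidean and spectral norms are both denoted by $\|\cdot\|$.

We use the grid $\{-1+2t/n:t=0,\ldots,n\}$ and the functions
$$h_t(u)=\min\{1,\max\{0,\,n(u+1)/2-t+1\}\},\qquad u\in[-1,1],\quad t=0,\ldots,n .$$
Thus $h_0=1$, and $h_t$ rises from $0$ to $1$ on the $t$-th cell. The piecewise linear interpolant of a function $\varphi$ on the grid is $\sum_tc_th_t$, where $c_0=\varphi(-1)$ and $c_t$ is the increment of $\varphi$ on the $t$-th cell.

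\subsection{The algorithm}

BAMER is given in Algorithm~\ref{alg}. It has parameters $\lambda,\rho,\tau>0$ and an integer $T\geq1$, and we put $\eps=\lambda/\rho$. It works with $\bar y_i$, the value $y_i/V$ truncated to $[-1/\lambda,1/\lambda]$. The data are split into $2T+5$ batches of size $N=\lfloor n/(2T+5)\rfloor$. The first batch gives the relative frequencies $q_{j,k}$ of the levels. If one of them is zero, any model is returned. We write
$$q=\min_{j,k}q_{j,k},\qquad \|v\|_k^2=\sum_jq_{j,k}v(j)^2 .$$

The algorithm maintains a score $\theta_k(j)$ for each level. Given the scores, let $\mathcal F_k$ consist of the constant $1$ and the indicators $\one\{\theta_l(x_l)\geq c\}$ for $l\neq k$ and $c\in\mathbb R$. These are $O(p)$ functions of $z$. A family $\Gamma=(\Gamma_0,\ldots,\Gamma_{p_k})$ of linear functionals on functions of $z$ is called \emph{$\eps$-flat} if
\begin{equation}\label{flat}
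\max_{j}\max_{f\in\mathcal F_k}|\Gamma_jf|\leq\eps,\qquad
\max_{l\neq k}\Big\|\Big[\sqrt{q_{j,k}/q_{a,l}}\;\Gamma_j\one\{x_l=a\}\Big]_{j,a}\Big\|\leq\eps .
\end{equation}
The second condition says that $\|(\Gamma_jv)_j\|_k\leq\eps\|v\|_l$ for every function $v$ of $x_l$.

Each round uses two new batches, whose observations we number $1,\ldots,N$.

\medskip\noindent{\bf Pilot.} For $x\in\mathcal X$ and $u\in[-1,1]$ consider, for all $k$ and $t$, the following matrices:
\begin{itemize}
\item for each $j$ and $f\in\mathcal F_k$, the $1\times1$ matrix $h_t(u)\one\{x_k=j\}f(z)/q_{j,k}$;
\item for each $l\neq k$, the $(p_k+1)\times(p_l+1)$ matrix with the entry $h_t(u)/\sqrt{q_{x_k,k}\,q_{x_l,l}}$ at position $(x_k,x_l)$ and zeros elsewhere.
\end{itemize}
Let $F(x,u)$ be the block diagonal matrix with one block $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$ for each such matrix $A$. Its dimension is $O(np^2)$.

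Put $\xi=\lambda q/4$ and $\Sigma_0=0$. For $i=1,\ldots,N$ consider the continuous, piecewise linear function
$$u\mapsto G_i(x,u)=\tr\big[e^{\xi\Sigma_{i-1}}F(x,u)\big].$$
Let $\mu_i(x)$ be its smallest zero in $[-1,1]$, or its sign if it has no zero. Using the first of the two batches, set
$$Z_i=\big(\bar y_i-\mu_i(x_{i.})\big)F\big(x_{i.},\mu_i(x_{i.})\big),\qquad\Sigma_i=\Sigma_{i-1}+Z_i .$$
The pilot $\hat\mu(x)$ is $N^{-1}\sum_i\mu_i(x)$ rounded to the nearest grid point.

\medskip\noindent{\bf Weights.} Fix $k$ and put $u_j(z)=\hat\mu(j,z)$. For weights $0\leq w_i\leq2/(\rho Nq_{x_{ik},k})$ on the second batch define
$$Q_jf=\sum_{i:\,x_{ik}=j}w_if(z_i),\qquad \bar Q=\sum_jq_{j,k}Q_j,\qquad D_j=Q_j-\bar Q .$$
Let $\mathcal I_k$ consist of the identity map and the constant maps of $\{0,\ldots,p_k\}$. The weights are \emph{$\eps$-balanced} if $|\bar Q1-1|\leq\eps$ and, for all $t$ and $\iota\in\mathcal I_k$, the family
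\begin{equation}\label{bal}
f\mapsto D_j\big[h_t(u_{\iota(j)})f\big],\qquad j=0,\ldots,p_k,
\end{equation}
is $\eps$-flat. These conditions do not involve the responses of the second batch. The least $\eps'$ for which $w$ is $\eps'$-balanced is a convex function of $w$. We minimize it over the box of admissible weights, with additive error at most $\eps/2$.

\begin{algorithm}[tb]
\caption{BAMER}\label{alg}
\textbf{Input}: the data and $V,\lambda,\rho,\tau,T$.
\begin{algorithmic}
\STATE {\bf Step 1: Initialization}
\STATE Compute $q_{j,k}$ and set all scores to zero.
\STATE {\bf Step 2: Balancing}
\STATE Repeat $T+2$ times, each time with two new batches:
\STATE \quad compute the pilot $\hat\mu$;
\STATE \quad for each $k$, compute the weights $w$;
\STATE \qquad if they are $\eps$-balanced, put $\hat\theta_k(j)=\sum_{i:\,x_{ik}=j}w_i\bar y_i$, otherwise put $\hat\theta_k=0$;
\STATE \quad replace $\theta$ by $\hat\theta$.
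\STATE {\bf Step 3: Merging}
\STATE For each factor, sort the scores and merge neighbours that differ by at most $\tau$.
\end{algorithmic}
\textbf{Output}: the resulting model $\hat M$.
\end{algorithm}

The algorithm computes polynomially many matrix exponentials and solves polynomially many convex programs, all of polynomial size. Inverse polynomial accuracy suffices for both, so the running time is polynomial in $n$ and $p$.

\section{Sufficient and necessary conditions for selection consistency of BAMER}

We first introduce the characteristic of the design that replaces the cone invertibility factor. The \emph{overlap} of the $k$-th factor is the Doeblin coefficient
$$\rho_k=\sum_z\min_jP(z\,|\,x_k=j).$$
It equals one when $x_k$ is independent of the other factors. It is positive as soon as some configuration of the other factors can occur with every level of $x_k$. Our only assumption on the design is
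\begin{equation}\label{overlap}
\rho_k\geq\rho\quad\text{for }k\in S .
\end{equation}
Inactive factors may, for instance, be copies of each other. The number of rounds will depend on
$$J=\min\{1/\pmin,\;sK/\rho\},\qquad K=\max_{l\in S,\,k\neq l}\;\max_{j,a}\frac{P(x_k=j,x_l=a)}{\pi_{j,k}\pi_{a,l}},$$
where $K=1$ if $r=1$. Note that $J\geq1$.

For example, \eqref{overlap} holds for the mixture $\rho P_0+(1-\rho)P_1$, where $P_1$ is any law and $P_0$ is the product of its marginals. In a pairwise Markov random field where the sup norms of the interactions at each node sum to at most $A$, we have $\rho_k\geq e^{-4A}$ and $K\leq e^{4A}$ for any numbers of levels.

\medskip\noindent{\bf Conventions for the proofs.} Replacing $y$ by $y/V$ and $\eta$ by $\eta/\sigma_*$, we assume $V=g_0=1$. Shifting the $\beta_k$ and the argument of $g$, we assume $\beta_0=0$ and $\min_j\beta_k(j)=0$. Then $B_k=\max_j\beta_k(j)$ satisfy $\sum_kB_k\leq2$. We continue $g$ linearly outside $I$. Then on the whole line $1\leq g'\leq\kappa$, $g'$ is $\kappa$-Lipschitz and $g^{-1}$ is $1$-Lipschitz. Moreover, $|g^{-1}(u)-t|\leq2$ for $|u|\leq1$ and $t\in I$. By \eqref{model}, the function $\bar\mu(x)=\E(\bar y|x)$ satisfies
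$$|\bar\mu|\leq1,\qquad|\bar\mu-\mu|\leq\lambda .$$

In the lemmas we assume \eqref{model}, \eqref{link}, \eqref{overlap}, $\lambda\geq2/n$ and $\eps\leq1/2$. \emph{With high probability} means outside an event of probability at most $(np)^c\exp(-N\pmin\lambda^2/c)$, where $c$ is universal. Constants denoted by $C'$ depend only on $\kappa$ and may change from line to line.

We use Bernstein's inequality in the following form \citep[Theorem~1.6]{Tropp}. Let $Y_i$ be independent centred $d_1\times d_2$ matrices with $\|Y_i\|\leq A$, $\|\sum\E Y_iY_i^\top\|\leq B$ and $\|\sum\E Y_i^\top Y_i\|\leq B$. Then
\begin{equation}\label{bern}
P\Big(\Big\|\sum Y_i\Big\|\geq t\Big)\leq(d_1+d_2)\exp\Big(-\frac{t^2/2}{B+At/3}\Big).
\end{equation}

By Chernoff's bound, with high probability
\begin{equation}\label{freq}
\pi_{j,k}/2\leq q_{j,k}\leq2\pi_{j,k}\quad\text{for all }j,k .
\end{equation}
We now study one round, conditionally on the earlier batches and assuming \eqref{freq}. Fix a decomposition
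\begin{equation}\label{dec}
\beta_l=\phi_l+v_l,\qquad 0\leq\phi_l\leq B_l,\qquad\phi_l\text{ is a nondecreasing function of }\theta_l,
\end{equation}
determined by the earlier batches. Put $\eta_{-k}(z)=\sum_{l\neq k}\beta_l(x_l)$ and $v_{-k}(z)=\sum_{l\neq k}v_l(x_l)$, so that $|v_{-k}|\leq2$. The error of the current scores is measured by
$$\delta=\sum_l\|v_l\|_l,\qquad U=\max_{j,k}\E\big(|v_{-k}|\;\big|\;x_k=j\big).$$
Each $\phi_l$ is a combination of the indicators $\one\{\theta_l\geq c\}$, with nonnegative coefficients of sum at most $B_l$. Hence every $\eps'$-flat family satisfies
\begin{equation}\label{use}
|\Gamma_j\eta_{-k}|\leq2\eps'+|\Gamma_jv_{-k}|,\qquad\|(\Gamma_jv_{-k})_j\|_k\leq\eps'\delta .
\end{equation}

The first lemma bounds the error of the pilot at each level separately.

\begin{lemma}\label{pilot}
With high probability, for every $k$ there is a vector $b\geq0$ such that
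$$\E\big[(\hat\mu(x)-\mu(x))^2\,\big|\,x_k=j\big]\leq C'(\lambda+b_j)\ \text{ for all }j,\qquad\|b\|_k\leq8\lambda\delta,\qquad\max_jb_j\leq4U .$$
Here the expectation is over a new observation $x$.
\end{lemma}

\begin{proof}
Let $\E_i$ be the expectation given the first $i-1$ observations of the batch. We have $\|F\|\leq1/q$ and $|\bar y_i-\mu_i|\leq2/\lambda$, so $\|\xi Z_i\|\leq1/2$. The matrix $F^2$ is diagonal, and each of its entries is at most $\one\{x_k=j\}/(q_{j,k}q)$ for some fixed $j,k$. Since $\E_i[(\bar y_i-\mu_i)^2|x_{i.}]\leq4$, we get $\E_iZ_i^2\preceq(8/q)\mathrm{Id}$ from \eqref{freq}. The choice of $\mu_i$ and the bound $|\bar\mu|\leq1$ give
$$\tr\big[e^{\xi\Sigma_{i-1}}\E_iZ_i\big]=\E_x\big[(\bar\mu(x)-\mu_i(x))G_i(x,\mu_i(x))\big]\leq0 .$$
We apply the Golden--Thompson inequality $\tr e^{A+B}\leq\tr(e^Ae^B)$ for symmetric matrices, and the bound $e^B\preceq\mathrm{Id}+B+B^2$ for $\|B\|\leq1$. They yield
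$$\E_i\tr e^{\xi\Sigma_i}\leq(1+q\lambda^2/2)\tr e^{\xi\Sigma_{i-1}} .$$
The spectrum of $\Sigma_N$ is symmetric, so Markov's inequality gives
$$P(\|\Sigma_N\|>4N\lambda)\leq\dim(F)\,e^{-Nq\lambda^2/2}.$$
The same argument applies to the sum of the matrices $Z_i-\E_iZ_i$. Indeed, they are conditionally centred, have norm at most $1/\xi$ and obey the same second moment bound. Thus $\|N^{-1}\sum_i\E_iZ_i\|\leq8\lambda$ with high probability. Read block by block, this says that for all $k,t$ the family
$$\Gamma^t_jf=\frac1{Nq_{j,k}}\sum_i\E_x\big[\one\{x_k=j\}f(z)h_t(\mu_i)(\bar\mu-\mu_i)\big]$$
is $8\lambda$-flat.

Put $b_j=|\Gamma^0_jv_{-k}|$. The two bounds on $b$ follow from \eqref{use} and \eqref{freq}. Let $\psi=\sum_tc_th_t$ be the interpolant of $g^{-1}$. Then $\sum_t|c_t|\leq4$ and $|\psi-g^{-1}|\leq2/n\leq\lambda$. By \eqref{use},
\begin{multline*}
\frac1{Nq_{j,k}}\sum_i\E_x\big[\one\{x_k=j\}(\eta-\psi(\mu_i))(\bar\mu-\mu_i)\big]\\
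=\beta_k(j)\Gamma^0_j1+\Gamma^0_j\eta_{-k}-\sum_tc_t\Gamma^t_j1\leq64\lambda+b_j .
\end{multline*}
On the other hand, pointwise
$$(\eta-\psi(\mu_i))(\bar\mu-\mu_i)\geq(\eta-g^{-1}(\mu_i))(\mu-\mu_i)-4\lambda\geq(\mu-\mu_i)^2/\kappa-4\lambda .$$
The claim follows from \eqref{freq} and Jensen's inequality, because rounding changes the pilot by at most $1/n$.
\end{proof}

The next lemma says that the new scores are an increasing transformation of the coefficients, up to a uniformly small error and an error proportional to $\delta$.

\begin{lemma}\label{round}
There is $C_1\geq1$, depending only on $\kappa$, such that the following holds with high probability. For every $k$ there are a function $\Theta_k$ with $\Theta_k'\geq1/2$ and a vector $b\geq0$ such that
$$|\hat\theta_k(j)-\Theta_k(\beta_k(j))|\leq C_1\eps+b_j\ \text{ for all }j,\qquad\|b\|_k\leq C_1\eps\delta .$$
If $U\leq\lambda$, then one can take $b=0$.
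\end{lemma}

\begin{proof}
Condition on a pilot satisfying Lemma~\ref{pilot}. Fix $k$ and write $q_j=q_{j,k}$. All union bounds below are over polynomially many events.

\emph{Step 1: balanced weights exist for $k\in S$.} Consider the probability distribution $\nu(z)=\rho_k^{-1}\min_jP(z|x_k=j)$ and the weights
$$w_i=\frac{\nu(z_i)}{N\pi_{j,k}P(z_i|x_k=j)}\qquad\text{when }x_{ik}=j .$$
They are admissible by \eqref{overlap} and \eqref{freq}, and $\E Q_jf=\E\bar Qf=\sum_z\nu(z)f(z)$ for every $j$. Hence $D_jf=\sum_i\omega_{ij}f(z_i)$ is a sum of independent centred terms, where
$$\omega_{ij}=w_i(\one\{x_{ik}=j\}-q_{x_{ik}}),\qquad|\omega_{ij}|\leq\frac2{\rho N}\Big(\frac{\one\{x_{ik}=j\}}{q_j}+1\Big).$$
For $|f|\leq1$ these terms are bounded by $4/(\rho Nq)$ and have second moments at most $24/(\rho^2N^2q)$.

For the family \eqref{bal}, the matrix in \eqref{flat} is a sum of independent centred matrices $a_ie_i^\top$. Here $a_{ij}=\sqrt{q_j}\,\omega_{ij}h_t(u_{\iota(j)}(z_i))$, and $e_i$ is the $x_{il}$-th unit vector divided by $\sqrt{q_{x_{il},l}}$. We have $\|e_i\|^2\leq1/q$ and $\E e_ie_i^\top\preceq2\,\mathrm{Id}$. For a unit vector $c$,
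$$|c^\top a_i|\leq\frac2{\rho N}\Big(\frac{|c_{x_{ik}}|}{\sqrt{q_{x_{ik}}}}+1\Big).$$
Therefore $\|a_i\|\leq4/(\rho N\sqrt q)$ and $\E a_ia_i^\top\preceq24(\rho N)^{-2}\mathrm{Id}$.

In both the scalar and the matrix case, \eqref{bern} applies with $A=4/(\rho Nq)$ and $B=32/(\rho^2Nq)$. At the level $\eps/2$ it gives the bound $(d_1+d_2)\exp(-Nq\lambda^2/264)$. Finally, $\bar Q1$ has mean one and is a sum of independent terms in $[0,2/(\rho N)]$. By Hoeffding's inequality it differs from one by more than $\eps/2$ with probability at most $2e^{-N\lambda^2/8}$.

So with high probability $\eps/2$-balanced weights exist, and the algorithm finds $\eps$-balanced ones. If $k\notin S$ and no such weights are found, then $\hat\theta_k=\beta_k=0$ and the claim is trivial. From now on $k$ is arbitrary and $w$ denotes the $\eps$-balanced weights found by the algorithm. In particular $\bar Q1\geq1/2$ and $Q_j1\leq2$.

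\emph{Step 2: two deviation bounds.} Given the predictors of the batch, the weights are fixed. The variables $w_i(\bar y_i-\bar\mu(x_{i.}))$ with $x_{ik}=j$ are then independent and centred. They are bounded by $4/(\rho Nq\lambda)$, and their total variance is at most $4/(\rho Nq)$. By \eqref{bern} at the level $\eps$, with high probability
\begin{equation}\label{noise}
|\hat\theta_k(j)-Q_j\mu(j,\cdot)|\leq\eps+2\lambda\leq3\eps .
\end{equation}
Next, let $0\leq f\leq4$ be a fixed function. The variables $\one\{x_{ik}=j\}f(z_i)/q_j$ lie in $[0,4/q]$ and have second moments at most $32/q$. The upper bound on the weights and \eqref{bern} give, with high probability,
\begin{equation}\label{dom}
Q_jf\leq2\rho^{-1}\big(2\E(f|x_k=j)+\lambda\big).
\end{equation}
We use \eqref{dom} for $f=|v_{-k}|$ and for $f=d_j^2$, where
$$\psi_j=g^{-1}(u_j)-\beta_k(j),\qquad d_j=\eta_{-k}-\psi_j .$$
Note that $|\psi_j|\leq2$ and $|d_j|\leq|\mu(j,\cdot)-u_j|\leq2$. The rest of the proof is deterministic.

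\emph{Step 3: small vectors.} Call a vector \emph{small} if its $j$-th coordinate is at most $C'\eps+b_j$ in absolute value, where $b\geq0$, $\|b\|_k\leq C'\eps\delta$, and $b=0$ if $U\leq\lambda$. A sum of a bounded number of small vectors is small. So is a convex combination of vectors that are small with the same constant. If $(c_j)_j$ is small, then so is the constant vector $\sum_jq_jc_j$, because $\sum_jq_jb_j\leq\|b\|_k$.

By \eqref{dom} and Lemma~\ref{pilot}, the vector $(Q_jd_j^2)_j$ is small. Next, let $\iota\in\mathcal I_k$, and let $\varphi_j,\chi_j$ be $C'$-Lipschitz functions on $[-1,1]$ bounded by $C'$. We claim that
\begin{equation}\label{lin}
\Big(D_j\big[\varphi_j(u_{\iota(j)})+\chi_j(u_{\iota(j)})\,\eta_{-k}\big]\Big)_j\quad\text{is small.}
\end{equation}
The pilot takes values in the grid, so $\varphi_j$ and $\chi_j$ can be replaced by their interpolants. Their coefficients are bounded by $C'\gamma_t$, where $\gamma_0=1$ and $\gamma_t=2/n$ for $t\geq1$. By \eqref{bal} and \eqref{use}, the $j$-th coordinate in \eqref{lin} is bounded by
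$$C'\sum_t\gamma_t\,(3\eps+b_j^t),\qquad b^t_j=\big|D_j[h_t(u_{\iota(j)})v_{-k}]\big|,\qquad\|b^t\|_k\leq\eps\delta .$$
If $U\leq\lambda$, then \eqref{dom} gives $b_j^t\leq(Q_j+\bar Q)|v_{-k}|\leq12\eps$. Since $\sum_t\gamma_t=3$, this proves \eqref{lin}.

\emph{Step 4: the pilot is also accurate under $\bar Q$.} So far $d_j$ is controlled only at the observations of level $j$. To extend this, put
$$f_j=d_j^2-\eta_{-k}^2=\psi_j^2-2\psi_j\eta_{-k}.$$
This function has the form appearing in \eqref{lin}. The term $\eta_{-k}^2$, which the weights do not balance, cancels in the identity
$$Q_{j'}d_j^2+Q_jd_{j'}^2=Q_jd_j^2+Q_{j'}d_{j'}^2+(D_{j'}-D_j)(f_j-f_{j'}).$$
We drop the nonnegative term $Q_jd_{j'}^2$, multiply by $q_{j'}$ and sum over $j'$. As $\sum_{j'}q_{j'}D_{j'}=0$, we get
$$0\leq\bar Qd_j^2\leq(Q_jd_j^2-D_jf_j)+\sum_{j'}q_{j'}\big(Q_{j'}d_{j'}^2-D_{j'}f_{j'}\big)+\sum_{j'}q_{j'}D_jf_{j'} .$$
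The first term is small by Step~3 with the identity map, and the second is its average. The third is small by \eqref{lin} with the constant maps. Hence $(\bar Qd_j^2)_j$ is small.

\emph{Step 5: linearization.} We have $\mu(j,\cdot)=g(g^{-1}(u_j)+d_j)$. By Taylor's formula this differs by at most $\kappa d_j^2/2$ from
$$u_j+g'(g^{-1}(u_j))\,(\eta_{-k}-\psi_j).$$
The last function has the form appearing in \eqref{lin}, and $((Q_j+\bar Q)d_j^2)_j$ is small. Therefore $(D_j\mu(j,\cdot))_j$ is small. Define $\Theta_k(t)=\bar Q\,g(t+\eta_{-k})$. Then $\Theta_k'\geq\bar Q1\geq1/2$ and
$$Q_j\mu(j,\cdot)=\Theta_k(\beta_k(j))+D_j\mu(j,\cdot).$$
Together with \eqref{noise}, this proves the lemma.
\end{proof}

\subsection{Sufficient conditions for selection consistency}\label{suff}

\begin{theorem}\label{main}
Suppose that \eqref{model}, \eqref{link} and \eqref{overlap} hold, and let $\alpha\in(0,1)$. There is $C$, depending only on $\kappa$, such that if
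\begin{equation}\label{tune}
\lambda^2\geq\frac{CT\log(np/\alpha)}{m},\qquad\frac{C\lambda}\rho\leq\tau\leq\frac{\Delta}{4\sigma_*},\qquad\Big(\frac{Cs\lambda}{\rho}\Big)^{2T}\leq\frac1J,
\end{equation}
then $P(\hat M\neq M_\beta)\leq\alpha$. Such $\lambda$ and $\tau$ exist whenever
\begin{equation}\label{cond}
\rho^2m\geq16\,C^3\,T\,\max\Big\{\frac{\sigma_*^2}{\Delta^2},\;s^2J^{1/T}\Big\}\log(np/\alpha).
\end{equation}
\end{theorem}

\begin{proof}
Under our conventions $\sigma_*=1$ and $\Delta\leq2$. Take $C\geq128C_1^2$. Then \eqref{tune} gives $\eps\leq\Delta/(4C)\leq1/2$, $\lambda\geq2/n$, $2T+5\leq n$ and $N\geq n/(14T)$. Thus $N\pmin\lambda^2\geq C\log(np/\alpha)/14$. For large $C$, with probability at least $1-\alpha$, we have \eqref{freq} and the conclusion of Lemma~\ref{round} in every round, for the decompositions \eqref{dec} defined next.

In the first round we take $\phi_l=0$, so that $\delta=\delta_0\leq2$. For $l\notin S$ we always have $\phi_l=v_l=0$. For $l\in S$, after a round we let $\phi_l(a)$ be the value of $\beta_l$ whose image under $\Theta_l$ is nearest to $\hat\theta_l(a)$. In a tie we take the smaller value. Then \eqref{dec} holds for the new scores, and Lemma~\ref{round} gives
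$$|v_l(a)|\leq2|\Theta_l(\phi_l(a))-\Theta_l(\beta_l(a))|\leq4(C_1\eps+b_a)\leq\Delta/2+4b_a .$$
Either $v_l(a)=0$ or $|v_l(a)|\geq\Delta$. In both cases $|v_l(a)|\leq8b_a$, so rounding has removed the uniform part of the error. Put $\eps_1=8C_1\eps$, and let $\delta_R$ be the value of $\delta$ after round $R$. After this round,
$$\|v_l\|_l\leq\eps_1\delta_{R-1},\qquad\delta_R\leq s\eps_1\delta_{R-1}\leq2(s\eps_1)^R .$$
By \eqref{tune}, $(s\eps_1)^T\leq J^{-1/2}\leq1$. So after round $T+1$,
$$\delta\leq2J^{-1/2},\qquad\max_l\|v_l\|_l\leq2\eps_1J^{-1/2}.$$

Consider the last round. If $J=1/\pmin$, then the vector $b$ of Lemma~\ref{round} satisfies
$$\max_jb_j\leq\|b\|_k/\sqrt q\leq3C_1\eps .$$
If $J=sK/\rho$, we use $|v_l|\leq v_l^2/\Delta$ and \eqref{freq} to get
$$U\leq K\sum_{l\in S}\E|v_l(x_l)|\leq\frac{2K}\Delta\sum_{l\in S}\|v_l\|_l^2\leq\frac{8\rho\eps_1^2}\Delta=512\,C_1^2\,\frac\eps\Delta\,\lambda\leq\lambda ,$$
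so $b=0$. In both cases the final scores satisfy
$$|\theta_k(j)-\Theta_k(\beta_k(j))|\leq4C_1\eps<\tau/2\qquad\text{for all }j,k .$$
Scores of levels with equal coefficients therefore differ by less than $\tau$. Scores of levels with distinct coefficients differ by more than $\Delta/2-\tau\geq\tau$. Hence Step~3 returns $M_\beta$.

For the last claim, take equality in the first condition of \eqref{tune} and $\tau=C\lambda/\rho$.
\end{proof}

With a constant number of rounds, condition \eqref{cond} reduces to
\begin{equation}\label{opt}
\Delta^2/\sigma_*^2\gtrsim\rho^{-2}m^{-1}\log(np/\alpha)
\end{equation}
in each of the following cases, where $c\in(0,1)$ is fixed.
\begin{enumerate}
\item[(a)] $1/\pmin$ is bounded. We take $T=1$ and use \eqref{sdelta}. No sparsity assumption is needed.
\item[(b)] $K/\rho$ is bounded and $s\lesssim(\sigma_*/\Delta)^{1-c}$. We take $T\geq1/(2c)$. The numbers of levels are arbitrary, and $m$ may be as small as a constant times $\log(np)$.
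\item[(c)] $1/\pmin\lesssim(\sigma_*/\Delta)^{A}$ for a fixed $A$, and $s\lesssim(\sigma_*/\Delta)^{1-c}$. We take $T\geq A/(2c)$. No bound on $K$ is needed.
\end{enumerate}
The restriction on $s$ is mild, since $s\leq2\sigma_*/\Delta$ always holds. In all remaining cases we can take $T=\lceil\log(eJ)\rceil$. Then \eqref{opt} suffices after multiplying its right-hand side by $\log(eJ)\leq\log(e/\pmin)$.

We now compare this with \eqref{old}. In \citet{NPR}, $X$ is the $n\times p$ design matrix, $a\in(0,1)$, and $W$ is a positive diagonal matrix with blocks $W_k$. The largest norm of a dummy column of $X$ is $x_M$, and the largest norm of a column of $XW^{-1}$ is $x_W$. The cone invertibility factor is
$$\zeta_{a,W}=\inf_v\frac{\big|W^{-1}X^\top[g(X\beta+Xv)-g(X\beta)]\big|_\infty}{|v|_\infty},$$
where $g$ acts coordinatewise and $v\neq0$ ranges over the cone
$$\sum_{k\notin S}\|W_kv_k\|\leq\sum_{k\in S}\|W_kv_k\|+a|Wv|_1 .$$

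\begin{proposition}\label{cif}
For all $X$, $W$ and $a$, the following hold.
\begin{enumerate}
\item[(i)] In logistic regression, $\zeta_{a,W}=0$.
\item[(ii)] In the linear model with $p>2n$, we have $a^{-2}x_W^2\zeta_{a,W}^{-2}\geq(p-1)/(4r\,x_M^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The cone contains every multiple of a coordinate vector of an active factor. In logistic regression the numerator is bounded, which gives (i). In the linear model the same vector and the Cauchy--Schwarz inequality give $\zeta_{a,W}\leq x_Wx_M$. This proves (ii) when $a^2<4r/(p-1)$.

Suppose that $a^2\geq4r/(p-1)$. Vectors with zero intercept and $Xv=0$ form a space of dimension at least $p-1-n\geq(p-1)/2$. Let $v$ be a vertex of the polytope $|Wv|_\infty\leq1$ in this space. At least $(p-1)/2$ coordinates of $Wv$ equal $\pm1$, so
$$\sum_k\|W_kv_k\|\leq\sum_k\sqrt{p_k}\leq\sqrt{r(p-1)}\leq a(p-1)/2\leq a|Wv|_1 .$$
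Thus $v$ lies in the cone and $\zeta_{a,W}=0$.
\end{proof}

Consider a linear model with $p>2n$ and balanced factors with $L$ levels each. Condition \eqref{old} then requires at least $m\Delta^2/\sigma^2\gtrsim L\log p$, whatever weights are used. If $\sigma_*\asymp\sigma$ and $\rho\asymp1$, then \eqref{opt} removes the factor $L$, and in the remaining cases Theorem~\ref{main} reduces it to $\log L$.

\subsection{Necessary conditions for selection consistency}

The next result adapts the Fano argument of \citet[Proposition~4]{NPR} to logistic regression. Let $\beta^{(j,k)}$ correspond to $\eta(x)=\Delta\one\{x_k=j\}$, for $k=1,\ldots,r$ and $j=1,\ldots,p_k$. For $\Delta\leq1$ these models satisfy \eqref{model} and \eqref{link} with universal $\kappa$ and $\sigma_*$. Let $\bar m$ be the average of $n\pi_{j,k}$ over these $p-1$ pairs.

\begin{proposition}\label{fano}
Consider logistic regression with $p\geq3$ and any law of $x$. If a selector errs with probability at most $1/2$ under each $\beta^{(j,k)}$, then
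$$\Delta^2\geq4\,\bar m^{-1}\log\big((p-1)/4\big).$$
\end{proposition}

\begin{proof}
The $p-1$ vectors determine distinct models. The second derivative of $\log(1+e^t)$ is at most $1/4$. So the Kullback--Leibler divergence of the law of the data under $\beta^{(j,k)}$ from its law under $\beta=0$ is at most $n\pi_{j,k}\Delta^2/8$. The mutual information between a uniformly drawn pair $(j,k)$ and the data is therefore at most $\bar m\Delta^2/8$. Fano's inequality gives $\frac12\log(p-1)\leq\bar m\Delta^2/8+\log2$.
\end{proof}

Thus, for $p\geq n$, constant overlap and $\bar m\asymp m$, condition \eqref{opt} is optimal up to a constant. This remains true among selectors that know the link and the law of the predictors and have unlimited computing time.

Finally, with an unknown link no condition on the covariance matrix of the predictors can take the place of \eqref{overlap}.

\begin{proposition}\label{ident}
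There are three balanced, pairwise independent binary factors and two pairs $(g,\beta)$ satisfying \eqref{model} and \eqref{link} that give the same law of $(y,x)$ but different models $M_\beta$.
\end{proposition}

\begin{proof}
Code the levels by $\pm1$. Let $x_1,x_2$ be independent and uniform, and let $x_3=x_1x_2$. Let $y$ be binary with
$$\E(y|x)=\frac{17}{32}+\frac{x_1+x_2}8+\frac{x_3}{32}.$$
With the identity link, the third factor is active. The same mean equals $g((x_1+x_2)/8)$ for $g(t)=1/2+t+t^2$ on $[-1/4,1/4]$, and then the third factor is inactive.
\end{proof}

\section{Conclusion}

BAMER attains the optimal order of separation for partition selection in polynomial time, with high-dimensional dependent factors, many levels and an unknown link. It covers logistic regression, where the condition for GLAMER is never met. It also covers Poisson and heavy-tailed responses, which are not subgaussian.

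The result has limits. We assume identically distributed observations and only categorical predictors. The scale $\sigma_*$ includes the range of the signal. So for a linear model with a fixed design or with very small noise, Theorem~\ref{main} does not imply the result of \citet{NPR}. The tuning in \eqref{tune} uses bounds on $V$, $\kappa$ and the overlap, the constants are not optimized, and we have made no numerical study. We do not know whether the dependence on $\rho$ is optimal, or whether the factor $\log(eJ)$ is needed outside cases (a)--(c).

\end{document}
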